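# Square-root lasso under double-sided correlation of unbounded condition number: Sharp finite-sample analysis and a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the square-root lasso (sqrt-lasso) for a Gaussian design whose rows and columns are both correlated. The row correlation matrix may be singular, and its largest eigenvalue may grow linearly with the dimension $N$. We prove that a system of five scalar equations has exactly one solution and that it predicts the root-mean-squared error (r.m.s.e.). An error of size $\epsilon$ has probability at most $N^C\exp\{-cN\epsilon^2(\epsilon+\delta_\star)\}$, where $\delta_\star$ is the predicted residual level plus the smallest eigenvalue of the row correlation. The bound includes the interpolating phase and the critical regularizer, and its exponent cannot be improved. In particular, one zero eigenvalue can produce non-Gaussian fluctuations of order $N^{-1/3}$. The same bound holds for the mean absolute error, cosine similarity, recovery rates, and the symbol error rate of generalized space shift keying (GSSK).

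**Keywords:** square-root lasso; Kronecker correlation; Kac–Rice formula; high-dimensional statistics; MIMO

**Mathematics Subject Classification:** 60G15, 62E20, 62J05, 62J07

## 1. Introduction

### 1.1. Motivation

Suppose that $y=A\theta_0+\sigma w\in\mathbb R^M$ is observed, where $\theta_0\in\mathbb R^N$ is unknown and $w$ is standard Gaussian. The sqrt-lasso [2] is

$$\hat\theta=\arg\min_\theta\ \frac{\|y-A\theta\|}{\sqrt M}+\frac{\gamma}{M}\|\theta\|_1 .\tag{1.1}$$

Alrashdi and Alrasheedi [1, Theorem 3.1] gave a formula for its limiting r.m.s.e. when $A=N^{-1/2}\Psi^{1/2}G$, with $G$ standard Gaussian. Their result has no rate, it assumes that the eigenvalues of $\Psi$ stay finite, and its derivation inverts $\Psi$. They leave double-sided correlation and finite dimensions as open problems. This paper solves both problems and removes the restrictions on the extreme eigenvalues of $\Psi$.

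### 1.2. Applications of the model

In a multiple-input multiple-output (MIMO) link, antennas are correlated at both ends, which leads to the Kronecker channel model [3]. GSSK modulation [4] makes the transmitted vector sparse. Closely spaced antennas give nearly singular correlation matrices, while a component shared by all antennas gives an eigenvalue of order $M$. In regression, the same model describes correlated features observed on dependent samples.

### 1.3. Related works on large-dimensional error performance characterization

For independent and identically distributed (IID) Gaussian entries, the lasso risk was found by approximate message passing [5]. The sqrt-lasso was analyzed by Gaussian comparison in [6–8]. The framework of [8] allows non-separable losses and penalties, but it is asymptotic and requires limiting envelopes and a unique scalar solution.

The closest finite-sample results are those of Miolane and Montanari [9] and of Celentano, Montanari and Wei [10]. The latter treat the standard lasso with independent rows and a general column covariance. They bound deviations of Lipschitz statistics by $C\epsilon^{-2}e^{-cN\epsilon^4}$, which corresponds to accuracy $N^{-1/4}$. Their penalty is bounded away from zero, so interpolation is excluded. The interpolating limit is treated asymptotically in [11] for IID entries.

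Rotationally invariant designs are studied in [12]. Under dependence in both rows and columns, ridge regression is analyzed in [13]. The lasso is analyzed in [14], for sparsity $o(M)$ and under a dual feasibility condition.

Our proof borrows three ideas. Asgari, Montanari and Saeed [15] apply the Kac–Rice formula to lifted optimality conditions of smooth problems and obtain exponential rates as $N\to\infty$. Zhou [16] gives the joint density of a fixed-design lasso and its subgradient. Our stability argument is related to the Hilbert-space treatment of the scalar equations in [10, 17].

### 1.4. Summary of contributions

1. Theorem 3.1 extends [1, Theorem 3.1] to double-sided correlation, with singular or unbounded $\Psi$. It is a finite-sample bound, and it includes existence and uniqueness for the scalar system.
2. Theorem 3.2 shows that every rare event of a fixed-design denoiser is also rare for the sqrt-lasso. No continuity of the performance metric is needed.
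3. Theorem 3.3 proves a matching lower bound and a cube-root limit law. Thus the rate $N^{-1/2}$ is false in general under row correlation.
4. Proposition 5.1 gives a formula for the critical regularizer observed numerically in [1].

### 1.5. Paper organization

Section 2 fixes the model and Section 3 states the main results. Sections 4–6 treat recovery rates, the choice of $\gamma$, and GSSK. Section 7 concludes. The proofs are in Appendices A and B, and the standard tools they use are stated in Appendix C.

## 2. Problem setup

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\theta\|_0$ for the number of nonzero entries, and $|\cdot|$ for the maximum norm of a parameter vector. The standard normal distribution function is $\Phi$, and $\varphi_\Lambda$ is the density of $\mathcal N(0,\Lambda)$. Soft thresholding is $\eta(x;t)=\operatorname{sign}(x)(|x|-t)_+$. We set $\zeta=M/N$ and $\lambda=\gamma/\sqrt\zeta$. Positive constants $c,C$ depend only on the number $K$ below and may change between occurrences.

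### 2.2. Modeling assumptions

The design is
$$A=N^{-1/2}\,\Psi^{1/2}G\,\Sigma^{1/2},$$
where $G\in\mathbb R^{M\times N}$ has IID $\mathcal N(0,1)$ entries and is independent of $w$. The eigenvalues of $\Psi$ are $q_1\ge\dots\ge q_M\ge0$. For some $K\ge2$ we assume:

- **(A1)** $\zeta,\sigma,\gamma\in[1/K,K]$, and $\theta_0$ is deterministic with $\|\theta_0\|^2\le KN$.
- **(A2)** The eigenvalues of $\Sigma$ lie in $[1/K,K]$.
- **(A3)** $\operatorname{tr}\Psi\le KM$, and at least $M/K$ eigenvalues of $\Psi$ lie in $[1/K,K]$.

For suitable $K$, (A3) holds for every correlation matrix of bounded norm. It also holds for the equicorrelated matrix $(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with fixed $\rho\in[0,1)$, and for projections of rank proportional to $M$. Random signals are handled by conditioning.

### 2.3. Performance metrics

We use $\text{r.m.s.e.}=\|\hat\theta-\theta_0\|/\sqrt N$, the mean absolute error $\text{m.a.e.}=\|\hat\theta-\theta_0\|_1/N$, and the cosine similarity $\theta_0^\top\hat\theta/(\|\theta_0\|\|\hat\theta\|)$.

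## 3. Main results

### 3.1. Finite-sample characterization of sqrt-lasso

For $a,\beta>0$ and $h\sim\mathcal N(0,I_N)$, define the denoiser
$$\theta_{a,\beta}=\arg\min_\theta\ \frac a2\|\Sigma^{1/2}(\theta-\theta_0)\|^2-\beta h^\top\Sigma^{1/2}(\theta-\theta_0)+\lambda\|\theta\|_1,$$
and put $X=\Sigma^{1/2}(\theta_{a,\beta}-\theta_0)$. When $\Sigma=I$, we have $\theta_{a,\beta}=\eta(\theta_0+\beta h/a;\lambda/a)$.

For $\alpha,b>0$ and $\mu\ge0$, let
$$\Gamma_j=\alpha^2q_j+\sigma^2,\qquad d_j=\mu+bq_j,\qquad \mathcal V=\frac1N\sum_j\frac{\Gamma_j}{d_j^2},$$
with $\mathcal V=\infty$ if some $d_j=0$. The scalar system is

$$
\begin{aligned}
&\text{(a)}\ \ \alpha^2=\tfrac1N\mathbb E\|X\|^2, &&\text{(b)}\ \ b\beta=\tfrac1N\mathbb E\,h^\top X,\\
&\text{(c)}\ \ \beta^2=\frac1N\sum_j\frac{q_j\Gamma_j}{d_j^2}, &&\text{(d)}\ \ a=\frac1N\sum_j\frac{q_j}{d_j},\\
&\text{(e)}\ \ \mathcal V\le1,\quad \mu(1-\mathcal V)=0.
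\end{aligned}\tag{3.1}
$$

**Theorem 3.1 (r.m.s.e.).** *Under (A1)–(A3), the system (3.1) has exactly one solution. It satisfies $\alpha_\star,\beta_\star,a_\star,b_\star\in[c,C]$ and $0\le\mu_\star\le C$. Put*
$$\theta_\star=\theta_{a_\star,\beta_\star},\qquad R_\star=\big(\mathbb E\|\theta_\star-\theta_0\|^2/N\big)^{1/2},\qquad \delta_\star=\mu_\star+q_M .$$
*The minimizer in (1.1) is almost surely unique, and for all $N\ge2$ and $\epsilon\in(0,1]$,*
$$\mathbb P\big(|\text{r.m.s.e.}-R_\star|>\epsilon\big)\le\mathcal T(\epsilon):=N^C\exp\{-cN\epsilon^2(\epsilon+\delta_\star)\}.\tag{3.2}$$
*The same bound holds for the deviation of $\|y-A\hat\theta\|/\sqrt N$ from $\mu_\star$, and of $\|\hat\theta\|_0/N$ from $a_\star b_\star$.*

*Proof.* See Appendices A and B.1–B.3. ∎

**Remark 3.1.** With probability at least $1-N^{-10}$, the error of the prediction is at most $C\epsilon_N$, where
$$\epsilon_N=\min\Big\{\Big(\frac{\log N}{N}\Big)^{1/3},\ \Big(\frac{\log N}{N\delta_\star}\Big)^{1/2}\Big\}.$$
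If $q_M\ge c$, this is $O(\sqrt{\log N/N})$ for every admissible $\gamma$, including the critical one. The same is true if $M-\operatorname{rank}\Psi\ge cN$, because (e) gives $\mu_\star^2\ge\sigma^2(M-\operatorname{rank}\Psi)/N$.

**Remark 3.2 (Relation to [1]).** For $\Sigma=I$ we have $R_\star=\alpha_\star$. Let $\tilde\mu,t,\chi$ denote the variables $\mu,t,\chi$ of [1, (3.3)], and substitute
$$a=\chi/\alpha,\qquad \mu=2\tilde\mu,\qquad b=2\tilde\mu(t-1/q_1).$$
The first-order conditions of that objective become (a)–(d) and $\mathcal V=1$. We read [1, Theorem 3.1] through these conditions, as in its Remark 3.1. Indeed, the printed maximum over $\tilde\mu$ is infinite, as one sees by letting $\tilde\mu\downarrow0$. Condition (e) adds the boundary case $\mu_\star=0$.

In [1], the expectations are taken over a limiting signal law. Replacing the empirical law of $\theta_0$ by that law changes $\alpha_\star$ by at most a constant times their Wasserstein-2 distance (Appendix B.2). So (3.2) contains the convergence asserted in [1].

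The next result compares the whole law of $\hat\theta$ with that of $\theta_\star$.

**Theorem 3.2 (Transfer of rare events).** *Assume (A1)–(A3), and let $N\ge2$ and $\epsilon\in(0,1]$. For every Borel set $\mathcal E\subset\mathbb R^N$,*
$$\mathbb P(\theta_\star\in\mathcal E)\le e^{-N\epsilon^2}\quad\Longrightarrow\quad\mathbb P(\hat\theta\in\mathcal E)\le\mathcal T(\epsilon).$$

*Proof.* See Appendix B.3. ∎

**Proposition 3.1 (m.a.e. and cosine similarity).** *The bound (3.2) holds for the deviation of the m.a.e. from $\mathbb E\|\theta_\star-\theta_0\|_1/N$. If $\theta_0\neq0$, it also holds for the deviation of the cosine similarity from $\theta_0^\top\mathbb E\theta_\star/\big(\|\theta_0\|(\mathbb E\|\theta_\star\|^2)^{1/2}\big)$.*

*Proof.* See Appendix B.3. ∎

### 3.2. Tightness of the bound

The exponent in (3.2) is attained already with one-sided correlation.

**Theorem 3.3 (Lower bound and cube-root law).** *Let $N$ be even and $M=N/2+r$. Take $\Psi=\operatorname{diag}(I_{N/2},0_r)$, $\Sigma=I$, $\theta_0=0$, $\sigma=1$ and $\lambda=\Phi^{-1}(3/4)$. There are absolute constants $c,C,\kappa_0>0$ with the following properties.*

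*(i) If $1\le r\le cN$, then $c(r/N)^{1/3}\le\delta_\star\le C(r/N)^{1/3}$. If also $\epsilon\le c$ and $N\epsilon^2(\epsilon+\delta_\star)\ge C\log N$, then*
$$\mathbb P\big(|\text{r.m.s.e.}-R_\star|>\epsilon\big)\ge\exp\{-CN\epsilon^2(\epsilon+\delta_\star)\}.$$

*(ii) If $r\ge1$ is fixed and $N\to\infty$, then*
$$N^{1/3}(\text{r.m.s.e.}-R_\star)\ \xrightarrow{d}\ \kappa_0\big(r^{1/3}-(\chi_r^2)^{1/3}\big).$$

*Proof.* See Appendix B.5. ∎

## 4. Sparse recovery rates

Recovery rates are discontinuous functions of $\hat\theta$, so we treat general bounded coordinate averages.

**Proposition 4.1.** *Assume (A1)–(A3). Let $\psi_1,\dots,\psi_N:\mathbb R\to[0,1]$ be Borel functions, and put $W(\theta)=N^{-1}\sum_j\psi_j(\theta_j)$. Then, for $\epsilon\in(0,1]$,*
$$\mathbb P\big(|W(\hat\theta)-\mathbb EW(\theta_\star)|>\epsilon\big)\le\mathcal T(\epsilon).$$

*Proof.* See Appendix B.4. ∎

Take $\psi_j(x)=\mathbb 1\{x\ne0\}$ on the support of $\theta_0$, or on its complement, and $\psi_j=0$ elsewhere. If $\|\theta_0\|_0/N\in[1/K,1-1/K]$, it follows that the true and false positive and negative rates all obey (3.2). Each is centered at its expected value for $\theta_\star$. For $\Sigma=I$, the predicted false positive rate is $2\Phi(-\lambda/\beta_\star)$.

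## 5. Penalization parameter selection

Apply (3.2) to a grid of at most $N$ values of $\gamma$ in $[1/K,K]$. With probability at least $1-N^{-9}$, the minimizer of $R_\star(\gamma)$ attains the best realized r.m.s.e. on the grid up to $C\max_\gamma\epsilon_N$.

For small $\gamma$, the performance does not depend on $\gamma$. This was studied for IID designs in [7] and observed under correlation in [1]. We now locate the end of this range. The vector $X$ depends on $(a,\beta,\lambda)$ only through $\tau=\beta/a$ and $\kappa=\lambda/a$.

**Proposition 5.1 (Critical regularizer).** *Let $\zeta<1$, $\Psi\succ0$ and $\Sigma\succ0$, and put $m_i=\operatorname{tr}\Psi^{-i}/M$. The equations*
$$\alpha^2=\tfrac1N\mathbb E\|X\|^2,\qquad \zeta\tau=\tfrac1N\mathbb E\,h^\top X,\qquad \zeta\tau^2=\alpha^2+\sigma^2m_1\tag{5.1}$$
*have exactly one positive solution $(\alpha,\tau,\kappa)$. We have $\mu_\star=0$ if and only if*
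$$\gamma\le\gamma_{\rm crit}:=\frac{\zeta\kappa}{\sqrt{\alpha^2m_1+\sigma^2m_2}} .$$
*In that range, $\theta_\star$ is the denoiser with parameters $(\tau,\kappa)$.*

*Proof.* See Appendix B.6. ∎

Below $\gamma_{\rm crit}$, the row correlation therefore affects the predictions only by multiplying the noise variance by $\operatorname{tr}\Psi^{-1}/M$.

## 6. Application: GSSK modulation in a doubly correlated MIMO system

Let $\theta_0\in\{0,E\}^N$, with a fraction $f$ of active antennas. The receiver declares antenna $j$ active if $|\hat\theta_j|\ge\xi$, where $0<\xi<E$. Let $P_e$ be the expected fraction of wrong decisions. Let $P_e^\star$ be the same quantity with $\theta_\star$ in place of $\hat\theta$.

**Proposition 6.1.** *Under (A1)–(A3), the realized fraction of wrong decisions differs from $P_e^\star$ by more than $\epsilon$ with probability at most $\mathcal T(\epsilon)$. Moreover, $|P_e-P_e^\star|\le C\epsilon_N$. If $\Sigma=I$, then*
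$$P_e^\star=f\Big[\Phi\Big(\tfrac{\lambda+a_\star(\xi-E)}{\beta_\star}\Big)-\Phi\Big(\tfrac{-\lambda-a_\star(\xi+E)}{\beta_\star}\Big)\Big]+2(1-f)\,\Phi\Big(\tfrac{-\lambda-a_\star\xi}{\beta_\star}\Big).$$

*Proof.* Apply Proposition 4.1 to the indicators of a wrong decision, and take $\epsilon=C\epsilon_N$ to bound the expectation. For the formula, note that $|\eta(x;\kappa)|<\xi$ if and only if $|x|<\xi+\kappa$. ∎

The three terms are those of [1, (6.3)]. The weights $f$ and $1-f$ are absent there, but the definition of $P_e$ requires them.

## 7. Conclusions and future work

We have characterized the sqrt-lasso at finite dimension under double-sided correlation, with the optimal worst-case deviation exponent for each size of $\delta_\star$. Some limitations remain.

- **Gaussian design.** The proof uses Gaussian densities, and we make no universality claim.
- **Column correlation.** The matrix $\Sigma$ must be well conditioned.
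- **Polynomial prefactor.** It costs a logarithm in $\epsilon_N$, which we have not removed at constant confidence.

## A. The law of the sqrt-lasso solution

By rotation invariance we take $\Psi$ diagonal. Let $J=\{j:q_j\in[1/K,K]\}$. Then $|J|\ge cN$, $q_1\le CN$ and $q_M\le K$. In probability estimates we assume that $N$ exceeds a constant depending on $K$, since otherwise they hold by increasing $C$.

### A.1. Optimality conditions and a priori bounds

Up to a constant factor, the objective in (1.1) is $\sqrt N\|y-A\theta\|+\lambda\|\theta\|_1$. Write $e=\theta-\theta_0$, and let $\mathcal Z$ be the set of points $z=(\theta,s,v,\mu)$ with
$$s\in\partial\|\theta\|_1,\qquad \|v\|^2\le N,\qquad \mu\ge0,\qquad \mu(N-\|v\|^2)=0.$$
A vector $\theta$ is a minimizer exactly when it extends to a zero in $\mathcal Z$ of the Gaussian field
$$F(z)=\big(A^\top v-\lambda s,\ \sigma w-Ae-\mu v\big).$$
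At a zero, $\mu=\|y-A\theta\|/\sqrt N$.

To every $z\in\mathcal Z$ attach the numbers
$$k=\|\theta\|_0,\qquad\hat\alpha^2=\frac{e^\top\Sigma e}N,\qquad\hat\beta^2=\frac{v^\top\Psi v}N,\qquad\hat\nu=\frac{\lambda e^\top s}N .$$
If $k,\hat\alpha,\hat\beta>0$, let $(\hat a,\hat b)$ be the unique positive solution of
$$\hat a\hat b=k/N,\qquad\hat b\hat\beta^2-\hat a\hat\alpha^2=\hat\nu ,\tag{A.1}$$
and put $\hat p=(\hat\alpha,\hat\beta,\hat a,\hat b)$.

**Lemma A.1.** *With probability at least $1-Ce^{-cN}$, every zero of $F$ lies in*
$$\mathcal B=\{z:\ \hat\alpha,\ \hat\beta,\ k/N\in[c,C],\ \ \mu\le C\}.$$

By (A.1), $\hat p$ maps $\mathcal B$ into a box $\mathcal P=[c,C]^4$.

*Proof.* Subscripts on $A$ and $G$ denote sets of rows in this proof. By (C.1) and a union bound over supports, we may assume that $\|G\|,\|w\|\le C\sqrt N$, and that $\|A_Jx\|\ge c\|x\|$ whenever $\|x\|_0\le c_0N$.

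*Upper bounds.* Comparison with the objective at $\theta_0$ gives $N\mu+\lambda\|\theta\|_1\le CN$. Hence $\mu\le C$, $\|e\|_1\le CN$ and $\|Ae\|\le C\sqrt N$. Write $e=e'+e''$, where $e'$ keeps the $\lfloor c_0N\rfloor$ largest entries. Then
$$\|e''\|\le C\|e\|_1/\sqrt N,\qquad c\|e'\|\le\|A_Je\|+\|A_J\|\|e''\|.$$
Thus $\|e\|\le C\sqrt N$.

Let $T\ge K$ be a large constant, chosen below. Until then, constants do not depend on $T$. The set $L=\{j:q_j>T\}$ has at most $KM/T\le N/4$ elements. By (C.1) we may assume that $\|G_L^\top x\|\ge c\sqrt N\|x\|$ for all $x$. The vector $u=\Psi^{1/2}v$ satisfies $\|u_{L^c}\|^2\le TN$ and $G^\top u=\sqrt N\lambda\Sigma^{-1/2}s$. Therefore $\|u_L\|\le C\sqrt{TN}$, and $\hat\beta^2\le CT$.

*Lower bounds.* For $x\in\mathbb R^L$, put
$$\Xi(\theta,x)=A_{L^c}^\top(\sigma w-Ae)_{L^c}+N^{-1/2}\Sigma^{1/2}G_L^\top x .$$
This map is $CT$-Lipschitz. At a zero, $\Xi(\theta,\mu u_L)=\mu\lambda s$ lies in a cube $\mathcal Q=[-C,C]^N$. We claim that for each fixed $(\theta,x)$ with $\|e\|\le C\sqrt N$,
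$$\mathbb P\big(\operatorname{dist}(\Xi(\theta,x),\mathcal Q)\le c_1\sqrt N\big)\le Ce^{-c_1N}.\tag{A.2}$$

To prove this, condition on $w$, on the rows of $G$ outside $J$, and on $G_J\Sigma^{1/2}e$. Then $\Xi$ is Gaussian with covariance $\omega\,\Sigma^{1/2}P\Sigma^{1/2}$. Here $P$ is the projection onto $(\Sigma^{1/2}e)^\perp$, and
$$\omega=N^{-1}\sum_{j\in J}q_j(\sigma w-Ae)_j^2 .$$
This number lies in $[c,C]$ with probability at least $1-Ce^{-cN}$. In that case at least $cN$ coordinates of $\Xi$ have conditional variance in $[c,C]$. So the conditional mean of $\operatorname{dist}(\Xi,\mathcal Q)^2$ is at least $cN$, whatever the mean of $\Xi$. Gaussian concentration gives (A.2).

Now use nets of mesh $c_2\sqrt N/T$, with $c_2$ small. The ball $\|x\|\le C\sqrt{TN}$ has a net of size at most $(CT^{3/2})^{KM/T}$. Fix $T$ so large that this is at most $e^{c_1N/4}$. For a sufficiently small $c_3$, the set
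$$\{\theta_0\}\cup\{\theta:\|\theta\|_0\le c_3N,\ \|e\|\le C\sqrt N\}$$
has a net of size at most $e^{c_1N/4}$ that contains $\theta_0$.

By (A.2), a union bound and the Lipschitz property, no zero has $\theta$ within one mesh of this net, except with probability $Ce^{-cN}$. Hence $\hat\alpha\ge c$ and $k\ge c_3N$. Finally, $\lambda^2k\le\|A^\top v\|^2\le CN\hat\beta^2$. ∎

### A.2. The Kac–Rice density

The set $\mathcal Z$ is a finite union of smooth strata. A stratum of full dimension $N+M$ fixes the support $S$ and the signs of $\theta$, and has coordinates $\theta_S$ and $s_{S^c}\in(-1,1)^{S^c}$. Its last factor is either the *ball* $\{\|v\|^2<N,\ \mu=0\}$ or the *cylinder* $\{\|v\|^2=N,\ \mu>0\}$. We integrate with respect to Lebesgue measure and surface measure.

We show below that $F(z)$ has nonsingular covariance whenever $\hat\beta>0$. A zero with $\hat\beta=0$ forces $s=0$, $\theta=0$ and $\Psi y=0$, which has probability zero. By Theorem C.1, almost surely every zero lies in a full stratum and is nondegenerate, hence isolated. The zero set is also connected, being a continuous image of the convex set of saddle points of $v^\top(y-A\theta)+\lambda\|\theta\|_1$ over $\|v\|^2\le N$. So the zero is almost surely unique, and its density is
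$$\mathcal K(z)=p_{F(z)}(0)\ \mathbb E\big[|\det F'(z)|\ \big|\ F(z)=0\big].$$

We compare $\mathcal K$ with two explicit densities. The denoiser and its subgradient solve $a\Sigma e+\lambda s=\beta\Sigma^{1/2}h$, which is a bijection between $(\theta,s)$ and $h$. As in [16], their joint density is
$$\pi_{a,\beta}(\theta,s)=a^k\lambda^{N-k}\det\Sigma_{SS}\ \varphi_{\beta^2\Sigma}(a\Sigma e+\lambda s).\tag{A.3}$$
With $\Gamma=\alpha^2\Psi+\sigma^2I$, the vector $V\sim\mathcal N(0,\operatorname{diag}(\Gamma_j/d_j^2))$ has density
$$\rho_{\alpha,b,\mu}(v)=\Big(\prod_jd_j\Big)\varphi_\Gamma\big((\mu+b\Psi)v\big).$$

Put $\hat d_j=\mu+\hat bq_j$. On the cylinder, let $B$ be a sum of independent Bernoulli variables with means $\hat bq_j/\hat d_j$ for $j<M$. On the ball, let $B=M$.

**Lemma A.2.** *For $z\in\mathcal B$ in a full stratum,*
$$\mathcal K(z)\le N^C\,\pi_{\hat a,\hat\beta}(\theta,s)\ \rho_{\hat\alpha,\hat b,\mu}(v)\ \mathbb P(B=k)\times\begin{cases}1/\hat d_M&\text{on the cylinder},\\ 1&\text{on the ball}.\end{cases}$$
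*If $q_M=0$, then $\mathcal K=0$ on the ball.*

*Proof.* We omit hats.

*Step 1: the Gaussian density.* Let $Y=(A^\top v,\ \sigma w-Ae)$, with covariance $\Lambda$. Then $F(z)=0$ means $Y=y_0:=(\lambda s,\mu v)$.

The two blocks of $Y$ have covariances $\beta^2\Sigma$ and $\Gamma$, and their cross-covariance is $-N^{-1}\Sigma ev^\top\Psi$. Given that the first block equals $\lambda s$, the second has mean $-(\nu/\beta^2)\Psi v$ and covariance
$$\Gamma_0=\Gamma-ff^\top\succeq\sigma^2I,\qquad f=\frac{\alpha}{\sqrt N\beta}\Psi v .$$
In particular, $\Lambda$ is nonsingular whenever $\beta>0$. Interlacing gives $\det\Gamma_0\ge\sigma^2\det\Gamma/\|\Gamma\|\ge N^{-C}\det\Gamma$.

With $m=\mu v+(\nu/\beta^2)\Psi v$, we have
$$y_0^\top\Lambda^{-1}y_0=\frac{\lambda^2s^\top\Sigma^{-1}s}{\beta^2}+m^\top\Gamma_0^{-1}m\le N^C.\tag{A.4}$$
Take $\ell=\sqrt Na\alpha/\beta$. By (A.1), $m+\ell f=(\mu+b\Psi)v$. Also,
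$$(m+\ell f)^\top\Gamma^{-1}(m+\ell f)=\max_x\big\{2x^\top(m+\ell f)-x^\top\Gamma_0x-(f^\top x)^2\big\}\le m^\top\Gamma_0^{-1}m+\ell^2 .$$
Next,
$$\frac{(a\Sigma e+\lambda s)^\top\Sigma^{-1}(a\Sigma e+\lambda s)}{\beta^2}=\frac{\lambda^2s^\top\Sigma^{-1}s}{\beta^2}+\frac{N(2a\nu+a^2\alpha^2)}{\beta^2}.$$
The two excess terms add up to $2Na(\nu+a\alpha^2)/\beta^2=2Nab=2k$. Therefore
$$p_{F(z)}(0)\le N^Ce^k\,\varphi_{\beta^2\Sigma}(a\Sigma e+\lambda s)\,\varphi_\Gamma\big((\mu+b\Psi)v\big).\tag{A.5}$$

*Step 2: the determinant.* Let $A_S$ be the columns of $A$ in $S$. The variables $s_{S^c}$ contribute the factor $\lambda^{N-k}$. On the ball, the remaining block is
$$\begin{pmatrix}0&A_S^\top\\-A_S&0\end{pmatrix}.$$
Its determinant has modulus $\det(A_S)^2$ if $k=M$, and is zero otherwise. It also vanishes if $q_M=0$.

On the cylinder, let the columns of $O$ be an orthonormal basis of $v^\perp$, and put $H=O^\top A_S$. The variable $\mu$ contributes $\sqrt N$, and the remaining block is
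$$\begin{pmatrix}0&H^\top\\-H&-\mu I_{M-1}\end{pmatrix}.$$
Its determinant has modulus $\mu^{M-1-k}\det(H^\top H)$, which vanishes if $k\ge M$.

Let $\mathsf e_k$ be the $k$th elementary symmetric polynomial. The Cauchy–Binet formula, together with interlacing for the eigenvalues of $O^\top\Psi O$, gives
$$\mathbb E\det(H^\top H)\le\frac{k!}{N^k}\det\Sigma_{SS}\ \mathsf e_k(q_1,\dots,q_{M-1}).$$
For $k=M$, it gives
$$\mathbb E\det(A_S)^2=\frac{M!}{N^M}\det\Sigma_{SS}\prod_jq_j .$$

*Step 3: conditioning costs only a polynomial factor.* Gaussian regression gives
$$G=G^\circ+\Psi^{1/2}v\,\ell_1(Y)^\top+\ell_2(Y)\,e^\top\Sigma^{1/2},$$
where $G^\circ$ is independent of $Y$ and $\ell_1,\ell_2$ are linear maps. Each of the last two terms has rank at most one. So, for fixed $G^\circ$, every $k\times k$ minor of $H$ or $A_S$ is a polynomial of degree at most two in $\Lambda^{-1/2}Y$.

For such a polynomial $g$ and a standard Gaussian vector $Z$, the Hermite expansion and the Cauchy–Schwarz inequality give
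$$g(x)^2\le\Big(1+\|x\|^2+\tfrac12\|xx^\top-I\|_F^2\Big)\,\mathbb Eg(Z)^2 .$$
Take $x=\Lambda^{-1/2}y_0$ and use (A.4). Sum over the minors and average over $G^\circ$. This shows that the conditional mean of $|\det F'|$ is at most $N^C$ times its unconditional mean.

*Step 4.* By (A.1), $k!\,e^kN^{-k}\le C\sqrt k\,(ab)^k$. On the cylinder,
$$b^k\mu^{M-1-k}\,\mathsf e_k(q_1,\dots,q_{M-1})=\mathbb P(B=k)\prod_{j<M}d_j .$$
On the ball, $b^M\prod_jq_j=\prod_jd_j$. Multiplying (A.5) by the bounds of Steps 2 and 3 proves the lemma. ∎

### A.3. Localization near the scalar system

For $p=(\alpha,\beta,a,b)$, let $\mu_\circ=\mu_\circ(\alpha,b)$ be the smallest $\mu\ge0$ with $\mathcal V\le1$. It is the unique value satisfying (e). Put $d_j^\circ=\mu_\circ+bq_j$. On $\mathcal P$ we have $\mu_\circ\le C$, and (e) gives
$$\sum_j\frac{\Gamma_j}{(d_j^\circ)^2}\le N,\qquad\sum_j\frac1{(d_j^\circ)^2}\le CN,\qquad\sum_j\frac1{d_j^\circ}\le CN.\tag{A.6}$$

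Let $\operatorname{res}(p)$ be the largest absolute difference between the two sides of (a)–(d) at $(p,\mu_\circ)$. Define the defect
$$\mathfrak d(p,\mu)=\operatorname{res}(p)+|\mu-\mu_\circ| .$$
The vector $X$ is a $C$-Lipschitz function of $h$, because it is a proximal map. Also $\|X\|\le C(\|h\|+\sqrt N)$, because $aX=\beta h-\lambda\Sigma^{-1/2}s$. Together with (A.6) and $q_j\Gamma_j/d_j^2\le C(1+1/d_j)$, this shows that $\mathfrak d\le C$ for $p\in\mathcal P$ and $\mu\le C$.

Choose a grid of mesh $1/N$ in $\mathcal P$. For a grid point $p$ and a value $\mu\le C$, the *slice* $(p,\mu)$ consists of the points of $\mathcal B$ in full strata with that $\mu$ and with $|\hat p-p|\le1/N$. Let $I(p,\mu;\mathcal E)$ be the integral of $\mathbb 1\{\theta\in\mathcal E\}\mathcal K$ over the slice, multiplied by $\sqrt\mu$ if $\mu>0$.

The grid has at most $N^C$ points, and $\mu^{-1/2}$ is integrable on $(0,C]$. Hence, for any measurable family $\mathcal U$ of slices,
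$$\mathbb P(\text{the zero lies in a slice of }\mathcal U,\ \hat\theta\in\mathcal E)\le N^C\sup_{\mathcal U}I(p,\mu;\mathcal E).\tag{A.7}$$

**Lemma A.3.** *For every slice and every Borel set $\mathcal E$,*
$$I(p,\mu;\mathcal E)\le N^C\,\mathbb P\big(\theta_{a,\beta}\in\mathcal E,\ \|X\|\le C\sqrt N\big),\tag{A.8}$$
$$I(p,\mu;\mathbb R^N)\le N^C\exp\{-cN\mathfrak d^2(\mathfrak d+\mu+q_M)\}.\tag{A.9}$$

*Proof.* On $\mathcal B$, the derivatives of $\log\pi_{a,\beta}$ in $(a,\beta)$ are $O(N)$. So are the derivatives of $\log\rho_{\alpha,b,\mu}$ in $(\alpha,b)$, since $\sum_jd_j^2v_j^2/\Gamma_j\le C\sum_j(1+q_j)v_j^2\le CN$. In Lemma A.2 we may therefore replace $\hat p$ by $p$ in $\pi$, $\rho$ and $\hat d_M$, at the cost of a constant.

Suppose that throughout the slice the following hold:

- $(\theta,s)\in\mathcal E_1$;
- $tv$ belongs to a closed set $\mathcal E_2$ for all $t\in[1-1/N,1]$;
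- $\mathbb P(B=k)\le\vartheta$.

We claim that
$$I\le N^C\,\pi_{a,\beta}(\mathcal E_1)\ \mathbb P(V\in\mathcal E_2)^{1/2}\ \vartheta .\tag{A.10}$$
For $\mu=0$ this is immediate. For $\mu>0$, use $\rho(tv)\ge\rho(v)$ and polar coordinates. The surface integral of $\rho$ is then at most $C\sqrt N\,\mathbb P(V\in\mathcal E_2,\ \|V\|^2\le N)$. Since $\mathbb P(|V_M|\le\sqrt N)\le C\sqrt Nd_M$, it is at most $CN\sqrt{d_M}\,\mathbb P(V\in\mathcal E_2)^{1/2}$. Now $\sqrt\mu\sqrt{d_M}/d_M\le1$ gives (A.10). The same argument, restricted to $\theta\in\mathcal E$, gives (A.8).

For (A.9), put $\epsilon=c_4\mathfrak d\le1$, where $c_4\le 1/2$ is a small constant chosen below. We may assume that $N\epsilon\ge1$, since otherwise (A.8) suffices.

*Case 1: $\mu>\mu_\circ+\epsilon$.* Put $\omega_j=\Gamma_j/d_j^2$ and $x_j=\epsilon/d_j<1$. The indices in $J$ give $\sum_j\omega_jx_j\ge cN\epsilon$. Since $\mathcal V\le1$ at $\mu-\epsilon$,
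$$N\ge\sum_j\omega_j(1-x_j)^{-2}\ge\sum_j\omega_j(1+2x_j).$$
We have $\Gamma_j/d_j\le C/d_M$, so we can take $t=c\epsilon d_M$ with $t\omega_j\le x_j/4$ for all $j$. Then
$$\log\mathbb Ee^{t\|V\|^2}\le t\sum_j\omega_j(1+2t\omega_j)\le t\Big(N-\sum_j\omega_jx_j\Big).$$
Hence $\mathbb P(\|V\|^2\ge N-2)\le Ce^{-cN\epsilon^2d_M}$. Here $d_M\ge c(\epsilon+\mu+q_M)$, because $\mu>\epsilon$. The slice lies on the cylinder, so (A.10) applies with $\mathcal E_2=\{\|v\|^2\ge N-2\}$.

*Case 2: $\mu<\mu_\circ-\epsilon$.* Now put $\tilde d_j=d_j+\epsilon/2$, $\omega_j=\Gamma_j/\tilde d_j^2$ and $x_j=\epsilon/(2\tilde d_j)\le1$. Again $\sum_j\omega_jx_j\ge cN\epsilon$. Since $\mathcal V>1$ at $\mu+\epsilon$,
$$N\le\sum_j\omega_j(1+x_j)^{-2}\le\sum_j\omega_j(1-x_j/2).$$
Take $t=c\epsilon\tilde d_M$ with $t\omega_j\le x_j/4$. The variance of $V_j$ is at least $\omega_j$, so
$$\log\mathbb Ee^{-t\|V\|^2}\le-t\sum_j\omega_j(1-t\omega_j)\le-t\Big(N+\frac14\sum_j\omega_jx_j\Big).$$
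Hence $\mathbb P(\|V\|^2\le N)\le e^{-cN\epsilon^2\tilde d_M}$, with $\tilde d_M\ge c(\epsilon+\mu+q_M)$. Apply (A.10) with $\mathcal E_2=\{\|v\|^2\le N\}$.

*Case 3: $|\mu-\mu_\circ|\le\epsilon$.* One of (a)–(d) then fails at $(p,\mu_\circ)$ by at least $\epsilon/(2c_4)$. In each situation we show that a factor of (A.10) is at most $Ce^{-cN\epsilon^2}$, provided $c_4$ is small. This suffices because $\mathfrak d+\mu+q_M\le C$. The constants in the $O(\cdot)$ terms below do not depend on $c_4$.

*If (a) or (b) fails.* Let $h$ be the vector corresponding to $(\theta,s)$ under (A.3). On the slice, (A.1) gives
$$\|X\|^2/N=\alpha^2+O(1/N),\qquad h^\top X/N=(a\hat\alpha^2+\hat\nu)/\beta=b\beta+O(1/N).$$
So one of these quantities is at least $\epsilon$ away from its mean under $\pi_{a,\beta}$. Apply (C.2).

*If (d) fails.* By (A.6),
$$\sum_jq_j\Big|\frac1{d_j}-\frac1{d_j^\circ}\Big|\le\frac\epsilon b\sum_j\frac1{d_j^\circ}\le CN\epsilon .$$
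Replacing $b$ by $\hat b$ changes $\sum_jq_j/d_j$ by $O(1)$. Moreover, $k=N\hat a\hat b$, and $\mathbb EB$ is within one of $\hat b\sum_jq_j/\hat d_j$. Hence $|k-\mathbb EB|\ge N\epsilon$ on the slice. Hoeffding's inequality gives $\vartheta\le2e^{-cN\epsilon^2}$.

*If (c) fails.* Consider the quadratic form $Q(v)=\sum_{q_j>\epsilon}q_jv_j^2$. On the slice, $\|v\|^2\le N$, so $Q(tv)=N\beta^2+O(N\epsilon)$ for $t\in[1-1/N,1]$.

If $q_j>\epsilon$, then $d_j/d_j^\circ\in[c,C]$, and therefore
$$q_j\Gamma_j\big|d_j^{-2}-(d_j^\circ)^{-2}\big|\le C\epsilon\,\Gamma_j/(d_j^\circ)^2 .$$
The indices with $q_j\le\epsilon$ contribute at most $N\epsilon$ to $\sum_jq_j\Gamma_j/(d_j^\circ)^2$, by (A.6). Thus
$$\mathbb EQ(V)=\sum_j\frac{q_j\Gamma_j}{(d_j^\circ)^2}+O(N\epsilon),$$
and $|Q(tv)-\mathbb EQ(V)|\ge N\epsilon$ on the slice.

The variable $Q(V)$ is a weighted sum of independent $\chi_1^2$ variables. Its weights are $q_j\Gamma_j/d_j^2\le C(1+1/d_j)$, with $q_j>\epsilon$. They are at most $C/\epsilon$, and their squares sum to at most $CN$ by (A.6). Bernstein's inequality (C.3) gives the bound $2e^{-cN\epsilon^2}$. ∎

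## B. Error performance evaluation

### B.1. Existence of a solution

For large $N$, Lemma A.1, (A.7) and (A.9) give a point $p\in\mathcal P$ with $\operatorname{res}(p)\le C(\log N/N)^{1/3}$.

Now let $N$ be arbitrary. Form the $n$-fold replica of the model, with $n$ diagonal copies of $\Psi$ and $\Sigma$ and $n$ copies of $\theta_0$. It satisfies (A1)–(A3) with the same $K$ and has the same system (3.1). We obtain $p_n\in\mathcal P$ with $\operatorname{res}(p_n)\to0$.

Pass to a subsequence along which $p_n$ and $\mu_\circ$ converge. By (A.6), $d_j^\circ\ge c/\sqrt N$ along it, so all terms of (3.1) pass to the limit. The limit is a solution with $p_\star\in\mathcal P$ and $\mu_\star\le C$.

### B.2. Stability and uniqueness

In this subsection, parameters range over a fixed compact subset of $(0,\infty)^4$, and constants may also depend on that set. For two parameter values, write $\Delta x=x-x'$ and $\bar x=(x+x')/2$. The two denoisers use the same $h$.

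**Lemma B.1.** $\ \mathbb E\|\Delta X\|^2\ge cN\big((\Delta a)^2+(\Delta\beta)^2\big)$.

*Proof.* Put $\tau=\beta/a$, $\kappa=\lambda/a$ and $\xi=\Sigma^{1/2}h$. The denoiser satisfies $\Sigma e=\tau\xi-\kappa s$. Define
$$g_j(x)=\min_{\theta:\,\theta_j=x}\Big\{\tfrac12e^\top\Sigma e-\tau\sum_{i\ne j}\xi_ie_i+\kappa\sum_{i\ne j}|\theta_i|\Big\}.$$
This function depends only on $\xi_{-j}$. It is convex, and $g_j(x)-\Sigma_{jj}x^2/2$ is concave, being a minimum of affine functions. So $g_j$ is differentiable and $g_j'$ is $K$-Lipschitz.

The coordinate $\theta_j$ minimizes $g_j(x)-\tau\xi_jx+\kappa|x|$. Hence $\theta_j>0$ whenever
$$\xi_j>T_j:=(g_j'(0)+\kappa)/\tau .$$
Also $|g_j'(\theta_j)|\le\tau|\xi_j|+\kappa$, so $|T_j|\le C(1+|\xi_j|+|\theta_j|)$ and $\sum_j\mathbb ET_j^2\le CN$. Let $T_j'$ be the threshold for the second parameter value.

By Markov's inequality there is a constant $C_1$ such that the $\xi_{-j}$-measurable events
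$$\big\{|T_j|,\ |T_j'|,\ |\mathbb E[\xi_j\mid\xi_{-j}]|\le C_1\big\}$$
have probabilities summing to at least $N/2$. The conditional variance of $\xi_j$ lies in $[1/K,K]$. So, on the $j$th event, $\xi_j$ has conditional density at least $c$ on $(C_1,C_1+1)$.

On that interval $s_j=s_j'=1$, and thus $(\Sigma\Delta e)_j=\xi_j\Delta\tau-\Delta\kappa$. Consequently,
$$\mathbb E\|\Sigma\Delta e\|^2\ge cN\int_{C_1}^{C_1+1}(x\Delta\tau-\Delta\kappa)^2\,dx\ge cN\big((\Delta\tau)^2+(\Delta\kappa)^2\big).$$
Finally, $(a,\beta)$ is a Lipschitz function of $(\tau,\kappa)$. ∎

**Lemma B.2.** *If $\operatorname{res}(p')=0$, then $|p-p'|+|\mu_\circ-\mu_\circ'|\le C\operatorname{res}(p)$.*

*Proof.* Write $\varepsilon=\operatorname{res}(p)$, $D=|p-p'|$ and $\mu=\mu_\circ$. In this proof, $\langle Z,Z'\rangle=\mathbb EZ^\top Z'/N$, and $\|\cdot\|$ is the associated norm.

With independent standard Gaussian vectors $g,w\in\mathbb R^M$, put
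$$V=(\mu+b\Psi)^{-1}(\alpha\Psi^{1/2}g+\sigma w),\qquad U=\Psi^{1/2}V.$$
Then $\|V\|^2=\mathcal V$. Equations (a)–(d) read
$$\|X\|^2=\alpha^2,\qquad\langle h,X\rangle=b\beta,\qquad\|U\|^2=\beta^2,\qquad\langle g,U\rangle=a\alpha .$$
They hold exactly at $p'$, and up to $O(\varepsilon)$ at $p$.

We use the identity $\langle\Delta(aZ),\Delta Z\rangle=\bar a\|\Delta Z\|^2+\frac12\Delta a\,\Delta\|Z\|^2$. Monotonicity of $\partial\|\cdot\|_1$ gives $\langle\Delta(\beta h-aX),\Delta X\rangle\ge0$. Condition (e) gives $\Delta\mu\,\Delta\mathcal V\ge0$, and so $\langle\Delta(\mu V),\Delta V\rangle\ge0$. Since $\mu V=\Psi^{1/2}(\alpha g-bU)+\sigma w$, this says that $\langle\Delta(\alpha g-bU),\Delta U\rangle\ge0$.

Adding the two inequalities and substituting the four equations gives
$$
\begin{aligned}
\bar a\|\Delta X\|^2+\bar b\|\Delta U\|^2&\le\Delta\beta\,\Delta(b\beta)-\tfrac12\Delta b\,\Delta(\beta^2)+\Delta\alpha\,\Delta(a\alpha)-\tfrac12\Delta a\,\Delta(\alpha^2)+C\varepsilon D\\
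&=\bar b(\Delta\beta)^2+\bar a(\Delta\alpha)^2+C\varepsilon D .
\end{aligned}
$$
We have $|\Delta\alpha|\le\big|\Delta\|X\|\big|+C\varepsilon$, and hence $(\Delta\alpha)^2\le(\Delta\|X\|)^2+C\varepsilon D$. The same holds for $\beta$ and $U$. Both differences below are nonnegative, so
$$\|\Delta X\|^2-(\Delta\|X\|)^2\le C\varepsilon D,\qquad\|\Delta U\|^2-(\Delta\|U\|)^2\le C\varepsilon D.\tag{B.1}$$

With $t=\|U\|/\|U'\|\le C$, the second difference multiplied by $t$ equals
$$\|U-tU'\|^2=\frac1N\sum_j\Big[q_j^2\Big(\frac\alpha{d_j}-\frac{t\alpha'}{d_j'}\Big)^2+\sigma^2q_j\Big(\frac1{d_j}-\frac t{d_j'}\Big)^2\Big].$$
The first parenthesis minus $\alpha'$ times the second is $\Delta\alpha/d_j$. Summing over $j\in J$ gives $(\Delta\alpha)^2\le C\varepsilon D$.

The first part of (B.1) now gives $\|\Delta X\|^2\le C(\varepsilon D+\varepsilon^2)$. By Lemma B.1, the same bound holds for $(\Delta a)^2$ and $(\Delta\beta)^2$. It also holds for $(\Delta b)^2$, because $|\Delta(b\beta)|\le\|\Delta X\|+\varepsilon$. Thus $D^2\le C(\varepsilon D+\varepsilon^2)$, and $D\le C\varepsilon$.

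Finally, (d) gives
$$\Delta\mu\cdot\frac1N\sum_j\frac{q_j}{d_jd_j'}+\Delta b\cdot\frac1N\sum_j\frac{q_j^2}{d_jd_j'}=-\Delta a+O(\varepsilon).$$
The first average is at least $c$ and the second is at most $C$. Hence $|\Delta\mu|\le C\varepsilon$. ∎

Any two solutions of (3.1) lie in a common compact set, so Lemma B.2 proves uniqueness.

We can also justify the last claim of Remark 3.2. For $\Sigma=I$ and signal laws of bounded second moment, the right sides of (a) and (b) are Lipschitz in the law for the Wasserstein-2 distance. Given such a law, replicate $\Psi$ and choose signals whose empirical laws converge to it. As in Appendix B.1, a limit of the corresponding solutions solves the system for that law. Lemma B.2 then gives its uniqueness and the claimed Lipschitz bound.

### B.3. Proofs of Theorems 3.1 and 3.2 and of Proposition 3.1

For a slice, put $D=|p-p_\star|+|\mu-\mu_\star|$. Lemma B.2 gives $D\le C\mathfrak d$, and clearly $\mu_\star\le\mu+D$. Hence
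$$\mathfrak d^2(\mathfrak d+\mu+q_M)\ge cD^2(D+\delta_\star).$$
By (A.7) and (A.9), the slices with $D>c\epsilon$ have total probability at most $\mathcal T(\epsilon)$. The exceptional probability in Lemma A.1 is also at most $\mathcal T(\epsilon)$, since $\epsilon\le1$ and $\delta_\star\le C$.

We may assume that $N\epsilon$ is large, since otherwise $\mathcal T(\epsilon)\ge1$. So the zero of $F$ satisfies
$$|\hat p-p_\star|+|\mu-\mu_\star|\le\epsilon\quad\text{with probability at least }1-\mathcal T(\epsilon).\tag{B.2}$$
In view of (A.1), this proves the assertions on the residual and the support size.

Consider next a slice with $D\le c_5\epsilon$. Where $\|e\|\le C\sqrt N$, the second derivatives of $\log\pi_{a,\beta}$ in $(\log a,\log\beta)$ are $O(N)$. On that set,
$$\pi_{a,\beta}^2\le e^{CND^2}\,\pi_{a_\star,\beta_\star}\,\pi_{a^2/a_\star,\ \beta^2/\beta_\star}.$$
By (A.8) and the Cauchy–Schwarz inequality,
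$$I(p,\mu;\mathcal E)\le N^Ce^{Cc_5^2N\epsilon^2}\,\mathbb P(\theta_\star\in\mathcal E)^{1/2}.$$
Under the hypothesis of Theorem 3.2, and for small $c_5$, this is at most $N^Ce^{-N\epsilon^2/4}$. Together with (A.7) and the bound for the other slices, this proves Theorem 3.2.

The conclusion remains true under the weaker hypothesis $\mathbb P(\theta_\star\in\mathcal E)\le Ce^{-cN\epsilon^2}$. Indeed, replace $\epsilon$ by a constant multiple of it, and note that the bound is trivial when $N\epsilon^2\le C$.

The quantities
$$\frac{\|\theta_\star-\theta_0\|}{\sqrt N},\qquad\frac{\|\theta_\star-\theta_0\|_1}N,\qquad\frac{\|\theta_\star\|}{\sqrt N},\qquad\frac{\theta_0^\top\theta_\star}{\|\theta_0\|\sqrt N}$$
are $C/\sqrt N$-Lipschitz functions of $h$. They concentrate about their means with tail $2e^{-cN\epsilon^2}$. For the first and third, the mean is within $C/\sqrt N$ of the root mean square. Equation (b) gives $\mathbb Eh^\top\Sigma^{1/2}\theta_\star=Nb_\star\beta_\star$, so $\mathbb E\|\theta_\star\|^2\ge cN$. Thus the denominator of the cosine similarity is bounded below. Theorem 3.2 now gives (3.2) and Proposition 3.1. ∎

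### B.4. Proof of Proposition 4.1

By Theorem 3.2, it suffices to prove a sub-Gaussian bound for $W(\theta_\star)$. We use an exponential form of Gaussian integration by parts. Variance bounds in the same spirit appear in [18].

Subtracting constants, assume that $\psi_j(0)=0$ and $|\psi_j|\le1$. Put
$$\phi_j(x)=\int_0^x\psi_j,\qquad Z=\frac{a_\star}{\beta_\star}\Sigma^{1/2}\phi(\theta_\star).$$
Then $Z$ is a $C$-Lipschitz function of $h$, and $\mathbb E\|Z\|^2\le CN$.

For $|t|\le1/2$, the map $(\theta,s)\mapsto(\theta+t\phi(\theta),s)$ is a bi-Lipschitz bijection of each set of fixed support and signs. Its Jacobian is $\prod_j(1+t\psi_j(\theta_j))$ almost everywhere, and it changes $h$ to $h+tZ$. Changing variables in the total mass of (A.3) gives
$$\mathbb E\Big[\prod_j\big(1+t\psi_j(\theta_{\star,j})\big)\,e^{-th^\top Z-t^2\|Z\|^2/2}\Big]=1 .$$
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, it follows that
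$$\mathbb E\exp\big\{t(NW(\theta_\star)-h^\top Z)-t^2(N+\|Z\|^2/2)\big\}\le1.$$

We have $\|Z\|^2\le CN$ except with probability $Ce^{-cN}$. Markov's inequality with $t=\pm c\epsilon$ yields
$$\mathbb P\big(|W(\theta_\star)-h^\top Z/N|>\epsilon\big)\le Ce^{-cN\epsilon^2}.$$
By (C.2), $W(\theta_\star)$ therefore concentrates about $\mathbb Eh^\top Z/N$ with the same tail. Both $W$ and this center are bounded, so the center is within $C/\sqrt N$ of $\mathbb EW(\theta_\star)$. ∎

### B.5. Proof of Theorem 3.3

Assumptions (A1)–(A3) hold with an absolute $K$. Put $t_0=\Phi^{-1}(3/4)$ and $t=t_0/\beta$, and define
$$D(t)=2\Phi(-t),\qquad Q(t)=\mathbb E(|h_1|-t)_+^2 .$$
Integration by parts gives $\mathbb Eh_1\eta(h_1;t)=D(t)$, and hence $Q(t)=D(t)-t\,\mathbb E(|h_1|-t)_+<D(t)$. Also $D(t_0)=1/2$.

Equations (a)–(d) become
$$\alpha^2=\frac{\beta^2}{a^2}Q(t),\qquad ab=D(t),\qquad\beta^2=\frac{\alpha^2+1}{2(\mu+b)^2},\qquad a=\frac1{2(\mu+b)}.$$
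For $t\ge t_0$, elimination gives $\beta/a=(1/2-Q(t))^{-1/2}$ and
$$\alpha(t)=\Big(\frac{Q(t)}{1/2-Q(t)}\Big)^{1/2},\qquad\mu(t)=\frac{t\,(1/2-D(t))}{t_0\sqrt{1/2-Q(t)}}.\tag{B.3}$$
Condition (e) becomes
$$\Omega(t):=\mu(t)^2(1-t_0^2/t^2)=r/N.$$

The function $\mu(t)$ has a simple zero at $t_0$. So $\Omega^{1/3}$ is smooth near $t_0$, with positive derivative. Moreover, $\alpha'(t_0)<0$. For small $x=(r/N)^{1/3}$, we thus obtain a solution of (3.1), which is the only one. It satisfies $cx\le\mu_\star\le Cx$. It also satisfies $R_\star=f(x)$, for a smooth function $f$ with $\kappa_0:=-f'(0)>0$.

*(i)* Let $W_r\sim\chi_r^2$ be the squared norm of the last $r$ noise coordinates. Let $A'$ and $w'$ be the first $N/2$ rows of $A$ and $w$. The estimator minimizes
$$\sqrt N\big(\|w'-A'\theta\|^2+W_r\big)^{1/2}+t_0\|\theta\|_1 .$$
So models with different $r$ differ only in the law of $W_r$.

Take $r'=\lceil N(x+C_2\epsilon)^3\rceil$, with $C_2\ge1$ so large that $f(x)-f((r'/N)^{1/3})>2\epsilon$. Theorem 3.1, applied with $r'$, shows that the event $\mathcal A=\{|\text{r.m.s.e.}-f(x)|>\epsilon\}$ has probability at least $1/2$ in that model. This step uses the assumption $N\epsilon^2(\epsilon+\delta_\star)\ge C\log N$.

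The same assumption gives $r'-r\le CN\epsilon(x+\epsilon)^2$. The trigamma function $\psi^{(1)}$ satisfies $\psi^{(1)}(u)\le3/u$ for $u\ge1/2$. Hence
$$\mathrm{KL}(\chi_{r'}^2\,\|\,\chi_r^2)=\int_{r/2}^{r'/2}\Big(u-\frac r2\Big)\psi^{(1)}(u)\,du\le\frac{C(r'-r)^2}{r'}\le CN\epsilon^2(x+\epsilon).$$
By data processing, this divergence is at least $\frac12\log(1/\mathbb P(\mathcal A))-\log2$. This proves (i).

*(ii)* All nonzero eigenvalues equal one. So Case 3 in the proof of Lemma A.3 applies directly to (a)–(d) evaluated at $(p,\mu)$, with no truncation and no passage to $\mu_\circ$. By (A.7), the zero of $F$ satisfies (a)–(d) at $(\hat p,\mu)$ up to $O(\varepsilon)$ with probability tending to one, where $\varepsilon=\sqrt{\log N/N}$.

Almost surely $\mu>0$. The last $r$ coordinates of $v$ are $w_j/\mu$, and $\|v\|^2=N$. This gives the exact identity
$$\mu^2(1-\hat\beta^2)=W_r/N .$$
Thus $\hat t=t_0/\hat\beta>t_0$, and $\hat t\to t_0$ in probability by (B.2).

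The elimination leading to (B.3) is Lipschitz on this range, since $1/2-Q(\hat t)\ge c$. Therefore
$$\hat\alpha=\alpha(\hat t)+O(\varepsilon),\qquad\big(\mu(\hat t)+O(\varepsilon)\big)^2(1-t_0^2/\hat t^2)=W_r/N .$$
Since $\varepsilon^3=o(1/N)$, the second relation forces $(\hat t-t_0)/\varepsilon\to\infty$ in probability. Hence $\Omega(\hat t)=(1+o_P(1))W_r/N$, and
$$\text{r.m.s.e.}=\hat\alpha=f(0)-\kappa_0(W_r/N)^{1/3}+o_P(N^{-1/3}).$$
Subtracting $R_\star=f(0)-\kappa_0(r/N)^{1/3}+o(N^{-1/3})$ proves (ii). ∎

### B.6. Proof of Proposition 5.1

For each $\gamma>0$, the assumptions hold with some $K$, so (3.1) is uniquely solvable.

At $\mu=0$, equation (d) reads $ab=\zeta$. Equations (a)–(c) then become (5.1). Since $b=\zeta\kappa/\lambda$, condition (e) becomes
$$\gamma^2(\alpha^2m_1+\sigma^2m_2)\le\zeta^2\kappa^2 .$$
Thus solutions of (3.1) with $\mu=0$ correspond exactly to solutions of (5.1) that satisfy this inequality. Two solutions of (5.1) would give two solutions of (3.1) for small $\gamma$, so there is at most one.

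It remains to show that $\mu_\star=0$ for some $\gamma>0$. Consider the $n$-fold replica. If its residual is nonzero, then $\|v\|^2=nN$ and $\|A^\top v\|^2\le\lambda^2nN$. So $\lambda$ is at least the smallest singular value of $A$.

Since $\zeta<1$ and $\Psi,\Sigma\succ0$, (C.1) bounds this singular value below by a positive number independent of $n$ and $\gamma$, with probability tending to one. For small $\gamma$, the residual therefore vanishes with probability tending to one. By (B.2), $\mu_\star=0$. ∎

## C. The analysis framework: Kac–Rice formula and concentration

**Theorem C.1** ([19, Theorem 6.2 and Propositions 6.5 and 6.11], applied in charts). *Let $F$ be an $\mathbb R^n$-valued Gaussian field with smooth paths on a smooth $d$-dimensional Riemannian manifold. Assume that $F(z)$ has nonsingular covariance for every $z$.*

- *If $d<n$, then almost surely $F$ has no zero.*
- *If $d=n$, then almost surely all zeros are nondegenerate, and the expected number of zeros in a Borel set $\mathcal A$ is*
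$$\int_{\mathcal A}p_{F(z)}(0)\ \mathbb E\big[|\det F'(z)|\ \big|\ F(z)=0\big]\,dz .$$

We also use the following standard facts; see [20].

For an $n\times k$ standard Gaussian matrix with $n\ge k$, with probability at least $1-2e^{-t^2/2}$,
$$\text{all singular values lie in }[\sqrt n-\sqrt k-t,\ \sqrt n+\sqrt k+t].\tag{C.1}$$

An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$. Now let $Z,Z'$ be $C$-Lipschitz vector functions of $h$ with $\mathbb E\|Z\|^2,\mathbb E\|Z'\|^2\le CN$. Applying this fact to $\|Z\pm Z'\|$ gives
$$\mathbb P\big(|Z^\top Z'-\mathbb EZ^\top Z'|\ge N\epsilon\big)\le Ce^{-cN\epsilon^2},\qquad0<\epsilon\le1.\tag{C.2}$$

For independent standard normal variables $g_j$ and weights $\omega_j\ge0$, Bernstein's inequality states that
$$\mathbb P\Big(\Big|\sum_j\omega_j(g_j^2-1)\Big|\ge t\Big)\le2\exp\Big\{-c\min\Big(\frac{t^2}{\sum_j\omega_j^2},\ \frac t{\max_j\omega_j}\Big)\Big\}.\tag{C.3}$$

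Hoeffding's inequality states that a sum of at most $M$ independent Bernoulli variables deviates from its mean by at least $t$ with probability at most $2e^{-2t^2/M}$.
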